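\documentclass[12pt]{article}
\usepackage[hmargin=2.32cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,physics,parskip,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Fid}{\mathrm{Fid}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{The domains of quantum states on which the VC-dimension characterizes PAC learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a learner receives one labeled copy of each quantum state, finite VC-dimension does not guarantee PAC learnability. P\'erez-Guijarro showed that it does on finite, linearly independent domains. We determine how far this result extends. On a domain of pure states in a separable Hilbert space, all classes of finite VC-dimension are learnable if and only if flipping the label always moves the averaged example by some fixed trace distance $\theta>0$. For $\theta,\epsilon\le1/8$ and fixed failure probability at most $1/100$, the worst-case sample complexity at VC-dimension $d$ is $d/(\theta^2\epsilon^2)$, up to a logarithmic factor. If the examples are measured one at a time, the worst case over finite domains becomes $d/(\theta^4\epsilon^2)$, up to logarithmic factors and for $d\ge6\log_2(1/\theta)$. Both lower bounds come from one explicit construction. Finally, we show that the known number of copies per example that restores the classical rate on all finite domains has the best possible leading constant, and that the corresponding constant for learnability is exactly half as large.
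\end{abstract}

\section{Introduction}

In Valiant's model of Probably Approximately Correct (PAC) learning \cite{valiant}, one sees random labeled instances and must find, with probability $1-\delta$, a hypothesis whose error is at most $\epsilon$. On any domain, a class can be learned exactly when its VC-dimension $d$ is finite, and $\Theta((d+\ln(1/\delta))/\epsilon)$ examples are needed \cite{blumer,ehrenfeucht,hanneke}. Giving the examples in superposition changes neither statement \cite{arunachalam}.

The situation is different when the instances are themselves quantum states \cite{aimeur}. P\'erez-Guijarro \cite{source} gave an unlearnable class on four qubit states. On the positive side, he proved the bound
\begin{equation}\label{old}
O\left(\frac{d+\ln(1/\delta)}{\epsilon\,\lambda_{\min}(G)}\right)
\end{equation}
for linearly independent states with Gram matrix $G$ \cite[Theorem 2]{source}. From it he deduced that, for $N$ states with maximum overlap $\mu$, the classical rate is recovered with $\ln(2N)/\ln(1/\mu)$ copies per example \cite[Proposition 8]{source}. A later result reported in \cite{laif} shows that the inverse Gram eigenvalue is needed in the worst case. The proof of \eqref{old} relies on unambiguous discrimination, so it gives nothing once a state lies in the closed span of the others.

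Here we ask how far these two results can be improved. We identify the exact condition that replaces linear independence, namely the positivity of a constant $\theta(\X)$ of the domain. We then construct domains on which $\Omega(d/(\theta^2\epsilon^2))$ examples are necessary, and prove that this is the worst case up to a logarithm when $\delta$ is fixed. For learners that measure each example separately we obtain nearly matching bounds with $\theta^4$ in place of $\theta^2$. The ranges of the parameters are given in Theorems \ref{lower} and \ref{upper}. An advantage of joint measurements is known in state testing \cite{bubeck} and in the learning of measurement classes \cite{das}, where the hypothesis, unlike ours, has to be a physical measurement. Our upper bound for joint measurements uses the recent selection method of Chen, O'Donnell, Pelecanos and Wright \cite{copw}.

Section \ref{notation} fixes the definitions, and Section \ref{domains} gives the characterization. Sections \ref{lowersec} and \ref{uppersec} contain the lower and upper bounds. Section \ref{copiessec} treats examples with several copies, and Section \ref{conclusions} concludes. The longer proofs are in the appendices.

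\section{Notation and Definitions}\label{notation}

A domain $\X$ is a nonempty set of pure states, taken up to phase, in a separable Hilbert space. We write $\psi=\ket\psi\bra\psi$. A concept is a function $c:\X\to\{0,1\}$. When the state is drawn from a distribution $D$, one example is described by
\[
\sigma_D^c=\E_{\psi\sim D}\big[\psi\otimes\ket{c(\psi)}\bra{c(\psi)}\big].
\]
A learner for a class $\CC$ measures $(\sigma_D^c)^{\otimes t}$ and outputs a function $h:\X\to\{0,1\}$. For all $D$ and all $c\in\CC$, the error $\dist_D(h,c)=\mathbb P_{\psi\sim D}(h(\psi)\ne c(\psi))$ must be at most $\epsilon$ with probability at least $1-\delta$. As in \cite{source}, the least possible $t$ is denoted by $t_{Q,\CC}(\epsilon,\delta)$. The class is learnable if this number is finite for all $\epsilon,\delta>0$. Running time is not restricted.

A learner uses \emph{separate measurements} if it measures the examples one after another, each with a finite-outcome POVM that may depend on all earlier outcomes. We write $t_{S,\CC}(\epsilon,\delta)$ for the sample complexity of such learners.

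Let $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. It equals the minimum of $\sum_o\sqrt{\Tr(M_o\rho)\Tr(M_o\sigma)}$ over POVMs $\{M_o\}$, and it satisfies
\begin{equation}\label{fvdg}
\tfrac12\|\rho^{\otimes t}-\sigma^{\otimes t}\|_1\le\sqrt{1-\Fid(\rho,\sigma)^{2t}}\le\sqrt{2t\,(1-\Fid(\rho,\sigma))};
\end{equation}
see \cite{fuchs}. The quantity at the center of this paper is the following.

\begin{definition}
For a real vector $a\in\ell_1(\X)$, let $\rho_a=\sum_\psi a(\psi)\,\psi$. The separation constant of $\X$ is
\[
\theta(\X)=\inf\{\|\rho_a\|_1:\|a\|_1=1\}.
\]
\end{definition}

Finitely supported vectors give the same infimum. If $\|a\|_1=1$, $D=|a|$, and $c$ equals $1$ where $a>0$ and $0$ where $a<0$, then
\begin{equation}\label{flip}
\sigma_D^c-\sigma_D^{1-c}=\rho_a\otimes Z,\qquad Z:=\ket1\bra1-\ket0\bra0 .
\end{equation}
Thus $\theta(\X)$ is the infimum of the trace distance between an example and the same example with its label flipped. It is the trace-distance counterpart, for $\CC=2^\X$, of the constant $B_\CC$ that is used for lower bounds in \cite{source}. For finite domains, unambiguous discrimination \cite[Lemma 1]{source} gives $\theta(\X)\ge\lambda_{\min}(G)$. If $\theta(\X)>0$, then distinct states are at trace distance at least $\theta(\X)$, so $\X$ is countable.

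\section{Domains on Which the VC-Dimension Characterizes Learnability}\label{domains}

Finite VC-dimension is necessary for learnability on every domain \cite{source}. The next theorem says when it is sufficient.

\begin{theorem}\label{char}
For every domain $\X$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every class on $\X$ with finite VC-dimension is learnable.
\item[(b)] Every class on $\X$ of the form $\{c,1-c\}$ is learnable.
\item[(c)] $\theta(\X)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and Theorem \ref{upper} below shows that (c) implies (a). It remains to show that (b) fails when $\theta(\X)=0$.

Take $a,D,c$ as in \eqref{flip} and $\epsilon,\delta<1/2$. For a learner of $\{c,1-c\}$, the event $\dist_D(h,c)<1/2$ has probability at least $1-\delta$ under $c$ and at most $\delta$ under $1-c$. By subadditivity of the trace distance,
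\begin{equation}\label{pair}
1-2\delta\le t\,\|\rho_a\|_1 .
\end{equation}
Suppose first that $\theta(\X\setminus S)=0$ for every finite $S$, with the convention $\theta(\emptyset)=\infty$. We can then choose unit vectors $a_n$ with disjoint finite supports and $\|\rho_{a_n}\|_1\to0$. Let $c$ indicate the states at which some $a_n$ is positive. Inequality \eqref{pair} applies to this one concept for every $n$, so no finite $t$ suffices.

Otherwise, $\theta(\X\setminus S)>0$ for some finite $S$. Take unit vectors $a_n$ with $\rho_{a_n}\to0$, and pass to a subsequence whose restrictions to $S$ converge. If $b_n$ is the restriction of $a_n$ to $\X\setminus S$, then $\rho_{b_n}$ converges, so $(b_n)$ is Cauchy in $\ell_1$. Hence $a_n$ tends to a unit vector $a$ with $\rho_a=0$, and \eqref{pair} again excludes every $t$.
\end{proof}

Condition (c) is much weaker than the hypothesis of \eqref{old}. Coherent states provide a natural illustration.

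\begin{proposition}
Let $\X$ consist of the coherent states $\ket\alpha$ with $\alpha\in S\subset\mathbb C$. Then $\theta(\X)>0$ if and only if the distances between distinct points of $S$ are bounded away from zero.
\end{proposition}

\begin{proof}
Necessity follows from $\theta(\X)\le\frac12\|\psi-\psi'\|_1$ for $\psi\ne\psi'$. For sufficiency, take a real even Schwartz function $\varphi$ on $\mathbb C$ with $\varphi(0)=1$ and compactly supported Fourier transform. Since $S$ is separated, a dilation of $\varphi$ ensures that $\sum_{\beta\in S\setminus\{\alpha\}}|\varphi(\alpha-\beta)|\le1/2$ for every $\alpha\in S$.

Heterodyne detection of $\ket\alpha$ has density $\gamma(z-\alpha)$, where $\gamma(z)=e^{-|z|^2}/\pi$. Dividing Fourier transforms gives a real Schwartz function $g$ with $g*\gamma=\varphi$. The function $u(z)=\sum_\beta\mathrm{sgn}(a_\beta)g(z-\beta)$ is bounded by a constant $C$ that does not depend on $a$. Therefore
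\[
C\|\rho_a\|_1\ge\int u(z)\sum_\alpha a_\alpha\gamma(z-\alpha)\,d^2z=\sum_{\alpha,\beta}a_\alpha\,\mathrm{sgn}(a_\beta)\,\varphi(\alpha-\beta)\ge\tfrac12\|a\|_1.\qedhere
\]
\end{proof}

In particular, the VC-dimension characterizes learnability on every lattice of coherent states. When the lattice cell has area less than $\pi$, each state lies in the closed span of the others \cite{perelomov}, and \eqref{old} does not apply.

\section{Lower Bounds on the Sample Complexity}\label{lowersec}

One might hope that \eqref{old} remains true with $\theta(\X)$ in place of $\lambda_{\min}(G)$. It does not, and the loss is larger for separate measurements.

\begin{theorem}\label{lower}
There is an absolute constant $c_L>0$ such that the following holds for all $0<\theta\le1/8$ and all integers $d\ge1$.
\begin{enumerate}
\item[(i)] There are a finite domain with $\theta(\X)\ge\theta$ and a class $\CC$ of VC-dimension at most $d$ such that, for all $\epsilon\le1/8$ and $\delta\le1/100$,
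\[
t_{Q,\CC}(\epsilon,\delta)\ge c_L\,\frac{d+\ln(1/\delta)}{\theta^2\epsilon^2}.
\]
\item[(ii)] If $d\ge6\log_2(1/\theta)$, there are a finite domain with $\theta(\X)\ge\theta$ and a class $\CC$ of VC-dimension at most $d$ such that, for all $\epsilon\le1/8$ and $\delta\le1/100$,
\[
t_{S,\CC}(\epsilon,\delta)\ge c_L\,\frac{d}{\theta^4\epsilon^2\ln(1/\theta)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{applower}.
\end{proof}

In the construction, the concept is written in relative phases along the edges of an $m$-regular graph without four-cycles. The absence of four-cycles gives $\theta(\X)=\Omega(m^{-1/2})$. Further states, whose labels are known, act as background noise. The best measurement for one given concept gains information of order at most $\epsilon^2/m$ per example. A measurement chosen without knowing the concept gains, on average, at most order $\epsilon^2/m^2$.

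\section{Upper Bounds on the Sample Complexity}\label{uppersec}

We now show that no domain is substantially harder than those of Theorem \ref{lower}.

\begin{theorem}\label{upper}
There is an absolute constant $c_U$ with the following property. Let $\theta(\X)\ge\theta>0$, let $\CC$ have VC-dimension at most $d$, where $d\geq1$, and let $\epsilon,\delta\le1/2$. Then
\begin{equation}\label{joint}
t_{Q,\CC}(\epsilon,\delta)\le c_U\,\frac{d\,\ln\frac2{\theta\epsilon}\,\ln\frac1\delta}{\theta^2\epsilon^2}.
\end{equation}
If $\X$ is finite, then also
\begin{equation}\label{separate}
t_{S,\CC}(\epsilon,\delta)\le c_U\,\frac{d\ln\frac2{\theta\epsilon}+\ln\frac1\delta}{\theta^4\epsilon^2}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{appupper}.
\end{proof}

Neither bound involves the size of the domain or the dimension of the Hilbert space. For fixed $\delta$, both match Theorem \ref{lower} up to logarithmic factors in $1/(\theta\epsilon)$. Applying \eqref{joint} to the class of Theorem \ref{lower}(ii) shows that, for fixed $\epsilon$ and $\delta$, joint measurements can save a factor $\Omega(\theta^{-2}/\ln^2(1/\theta))$.

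Duality gives, for each hypothesis, an observable of norm at most $1/\theta$ whose mean is the error of that hypothesis. The difficulty is that these observables need not commute. The main step toward \eqref{separate} is Lemma \ref{pgm}: for every mixture of the states in the domain, one measurement distinguishes it from all the other mixtures.

\section{Discussion of Examples with Several Copies}\label{copiessec}

Suppose that each example contains $k$ copies of its state. This amounts to working on the domain $\X^{(k)}=\{\psi^{\otimes k}:\psi\in\X\}$. For a domain of $N$ states with maximum overlap $\mu=\max_{\psi\ne\psi'}|\langle\psi|\psi'\rangle|\in(0,1)$, put
\[
k_*(\X)=\frac{\ln(2N)}{\ln(1/\mu)}.
\]
The proof of \cite[Proposition 8]{source} gives the classical rate whenever $k\ge k_*(\X)$. In the worst case over domains there are two thresholds, at $k_*/2$ and at $k_*$.

\begin{theorem}\label{copies}
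Let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $k\ge k_*(\X)/2$, then $\theta(\X^{(k)})\ge1/3$. Hence every class of VC-dimension $d$ on $\X$ is learnable from $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon^2)$ examples with $k$ copies.
\item[(ii)] For every $\gamma<1/2$, there is a finite domain with $k\ge\gamma k_*(\X)$ on which some class of two concepts is not learnable with $k$ copies.
\item[(iii)] For every $\gamma<1$, there is a finite domain with $k\ge\gamma k_*(\X)$ on which some class of two concepts requires $\Omega(1/\epsilon^2)$ examples with $k$ copies, for $\epsilon,\delta\le1/4$. The implied constant depends on the domain.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{appcopies}.
\end{proof}

The domains in (ii) and (iii) have small $\mu$. We do not determine the thresholds for a fixed value of $\mu$.

\section{Conclusions}\label{conclusions}

Finite VC-dimension guarantees learnability on a domain of quantum states precisely when $\theta(\X)>0$, and when it fails, a concept and its complement already witness the failure. In this generality the dependence on the accuracy must be quadratic. Up to logarithms, the worst-case dependence on the domain is $\theta^{-2}$ for joint measurements and, on finite domains, $\theta^{-4}$ for separate ones. It remains open whether the logarithmic gaps can be closed, and whether $\ln(1/\delta)$ can be made additive in \eqref{joint}.

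\begin{thebibliography}{99}

\bibitem{valiant} L.~G. Valiant, ``A theory of the learnable,'' \emph{Commun. ACM}, vol.~27, 1984.

\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.

\bibitem{ehrenfeucht} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Inf. Comput.}, vol.~82, 1989.

\bibitem{hanneke} S.~Hanneke, ``The optimal sample complexity of PAC learning,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.

\bibitem{arunachalam} S.~Arunachalam and R.~de Wolf, ``Optimal quantum sample complexity of learning algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.

\bibitem{aimeur} E.~A\"imeur, G.~Brassard, and S.~Gambs, ``Machine learning in a quantum world,'' in \emph{Canadian Conference on AI}, 2006.

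\bibitem{source} J.~P\'erez-Guijarro, ``Analysis of the sample complexity for PAC-learning functions defined over quantum states,'' arXiv:2607.07572, 2026.

\bibitem{laif} S.~Senge, ``LAIF: Autoresearch for the rest of us,'' arXiv:2612.01141, Section 10.30.48, 2026.

\bibitem{bubeck} S.~Bubeck, S.~Chen, and J.~Li, ``Entanglement is necessary for optimal quantum property testing,'' in \emph{FOCS}, 2020.

\bibitem{das} A.~P. Das and A.~Magner, ``Advantage of entangled learning rules in quantum measurement class learning,'' arXiv:2610.07328, 2026.

\bibitem{copw} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright, ``Online shadow tomography matching the classical bounds,'' arXiv:2607.29686, 2026.

\bibitem{fuchs} C.~A. Fuchs and J.~van de Graaf, ``Cryptographic distinguishability measures for quantum-mechanical states,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{perelomov} A.~M. Perelomov, ``On the completeness of a system of coherent states,'' \emph{Theor. Math. Phys.}, vol.~6, 1971.

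\bibitem{harcharras} A.~Harcharras, ``Fourier analysis, Schur multipliers on $S^p$ and non-commutative $\Lambda(p)$-sets,'' \emph{Studia Math.}, vol.~137, 1999.

\bibitem{haagerup} U.~Haagerup and M.~Musat, ``On the best constants in noncommutative Khintchine-type inequalities,'' \emph{J. Funct. Anal.}, vol.~250, 2007.

\bibitem{hausladen} P.~Hausladen and W.~K. Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' \emph{J. Mod. Opt.}, vol.~41, 1994.

\bibitem{pisier} G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, 2012.

\bibitem{lattimore} T.~Lattimore and A.~Gy\"orgy, ``Mirror descent and the information ratio,'' in \emph{COLT}, 2021.

\bibitem{foster} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan, ``On the complexity of adversarial decision making,'' in \emph{NeurIPS}, 2022.

\bibitem{jhl} F.~G. Jeronimo, Q.~Huang, and L.~Liu, ``Dimension-free polylogarithmic quantum shadow tomography,'' arXiv:2608.06345, 2026.

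\bibitem{fawzi} O.~Fawzi and R.~Renner, ``Quantum conditional mutual information and approximate Markov chains,'' \emph{Commun. Math. Phys.}, vol.~340, 2015.

\bibitem{montanaro} A.~Montanaro, ``On the distinguishability of random quantum states,'' \emph{Commun. Math. Phys.}, vol.~273, 2007.

\bibitem{lidl} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}. Cambridge University Press, 1997.

\bibitem{alon} N.~Alon, ``Explicit Ramsey graphs and orthonormal labelings,'' \emph{Electron. J. Combin.}, vol.~1, 1994.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{lower}}\label{applower}

We begin with a matrix completion lemma. Fourth-moment estimates of this kind appear in \cite{harcharras}, and the truncation argument follows Haagerup and Musat \cite{haagerup}.

\begin{lemma}\label{completion}
Let $W$ be a complex matrix supported on the edges of a finite bipartite graph without four-cycles. If all rows and columns of $W$ have Euclidean norm at most $R$, then some matrix of operator norm at most $\sqrt2R$ agrees with $W$ on every edge.
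\end{lemma}

\begin{proof}
Two distinct rows have at most one common neighbor, so
\[
\big((WW^\dagger)^2\big)_{uu}=\Big(\sum_v|W_{uv}|^2\Big)^2+\sum_v|W_{uv}|^2\sum_{u'\ne u}|W_{u'v}|^2\le2R^4 .
\]
Write $W=W'+W''$, where $W'$ is obtained by capping the singular values at $s=R/\sqrt2$. Since $(x-s)_+\le x^2/(4s)$, we have $W''W''^\dagger\preceq(WW^\dagger)^2/(16s^2)$. Thus the rows of $W''$ have norm at most $R/2$, and by symmetry so do its columns. Set the entries of $W''$ outside the edges to zero, and repeat with $R/2$ in place of $R$. The successive matrices $W'$ sum to a matrix that agrees with $W$ on the edges and has norm at most $s(1+\frac12+\frac14+\cdots)=\sqrt2R$.
\end{proof}

\paragraph{The domain.}
By Bertrand's postulate, there is a prime $m$ with $1/(50\theta^2)\le m\le1/(25\theta^2)$. The incidence graph of the points and the non-vertical lines of $\mathbb F_m^2$ is $m$-regular and has no four-cycles. It has $2m^2$ vertices and $m^3$ edges. Take $r$ disjoint copies, called blocks, and attach orthonormal vectors $\ket v,\ket{v,0},\ket{v,1}$ to each vertex $v$. The domain consists of the \emph{edge states} and the \emph{background states}
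\[
\ket{\psi_{e,\pm}}=\frac{\ket u+\omega^{\pm1}\ket v}{\sqrt2},\qquad
\ket{\beta_{v,y,\pm}}=\frac{\ket v\pm\ket{v,y}}{\sqrt2},\qquad\omega=\exp(i\pi/4).
\]
In the first family, $e=(u,v)$ is an edge joining a point $u$ to a line $v$. In the second, $v$ is any vertex and $y\in\{0,1\}$.

We claim that $\theta(\X)\ge1/(5\sqrt m)\ge\theta$. It suffices to find, for each $s:\X\to[-1,1]$, a Hermitian $A$ with $\|A\|\le5\sqrt m$ and $\Tr(A\psi)=s(\psi)$ on $\X$. Indeed, the choice $s=\mathrm{sgn}(a)$ then gives $\|a\|_1=\Tr(A\rho_a)\le5\sqrt m\,\|\rho_a\|_1$.

On each edge put $W_{uv}=s(\psi_{e,+})\,\omega^{-1}+s(\psi_{e,-})\,\omega$. Then $|W_{uv}|\le\sqrt2$ and $\mathrm{Re}(W_{uv}\omega^{\pm1})=s(\psi_{e,\pm})$. Lemma \ref{completion} completes $W$ to a matrix $\widetilde W$ of norm at most $2\sqrt m$. The operator
\[
A_1=\sum_{u,v}\widetilde W_{uv}\ket u\bra v+\mathrm{h.c.}
\]
has the same norm. It has the required means on the edge states and mean zero on the background states. Next, writing $s_\pm=s(\beta_{v,y,\pm})$ in each term, let
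\[
A_2=\sum_{v,y}\Big[(s_++s_-)\ket{v,y}\bra{v,y}+\frac{s_+-s_-}2\big(\ket v\bra{v,y}+\ket{v,y}\bra v\big)\Big].
\]
This operator has the required means on the background states and mean zero on the edge states, and $\|A_2\|\le2+\sqrt2\le3\sqrt m$. So $A=A_1+A_2$ proves the claim.

\paragraph{The concepts.}
Given a sign $z_e$ for every edge, let $c_z$ assign the label $1$ to $\psi_{e,z_e}$, the label $0$ to $\psi_{e,-z_e}$, and the label $y$ to $\beta_{v,y,\pm}$. Write $z^j$ for the signs in block $j$. Put $\alpha=4\epsilon\le1/2$. Let $D$ spread mass $\alpha$ uniformly over the edge states and mass $1-\alpha$ uniformly over the background states, and let $\sigma_z=\sigma_D^{c_z}$.

Let $\sigma_{z,j}$ be the example obtained when the edge states of block $j$ are labeled by fair coins instead. It does not depend on $z^j$. With $Y_e=i\ket v\bra u-i\ket u\bra v$, we have $\psi_{e,+}-\psi_{e,-}=Y_e/\sqrt2$, and hence
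\[
\Delta_j:=\sigma_z-\sigma_{z,j}=b\sum_{e\text{ in block }j}z_e\,Y_e\otimes Z,\qquad b=\frac{\alpha}{4\sqrt2\,rm^3}.
\]
Let $\Pi_j=\sum_{v\text{ in block }j}\ket v\bra v\otimes I$, which has rank $4m^2$, and let $\Pi=\sum_j\Pi_j$. The background states give
\begin{equation}\label{background}
\sigma_z\succeq w\Pi,\qquad w=\frac1{16rm^2}.
\end{equation}

In both parts of the proof, $z^1,\dots,z^r$ will be independent, every $z_e$ will be unbiased, and $\CC$ will consist of the concepts $c_z$ that can occur. Consider the fraction of the edge states of block $j$ on which the output of a learner disagrees with $c_z$. On input $\sigma_{z,j}^{\otimes t}$ its mean is $1/2$, because the output is independent of $z^j$. On input $\sigma_z^{\otimes t}$ its mean, averaged over $j$, is at most $\epsilon/\alpha+\delta\le0.26$. Let $V_{z,j}$ be the total variation distance between the two output distributions. It follows that
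\begin{equation}\label{gap}
\frac1r\sum_j\E_zV_{z,j}\ge0.24 .
\end{equation}

\paragraph{Proof of (i).}
Take $r=d$, and give all the edges of each block one common uniform sign. There are $2^d$ concepts, so the VC-dimension is at most $d$.

If $\Delta=\Pi\Delta\Pi$ is Hermitian and $M\succeq0$, the Cauchy--Schwarz inequality gives $(\Tr M\Delta)^2\le\Tr(M\Pi)\Tr(M\Delta^2)$. Suppose that $\sigma_z-\Delta$ is a state, and take a POVM that attains its fidelity with $\sigma_z$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ and \eqref{background}, with $0/0=0$, we obtain
\begin{equation}\label{fidbound}
1-\Fid(\sigma_z,\sigma_z-\Delta)\le\frac12\sum_o\frac{(\Tr M_o\Delta)^2}{\Tr(M_o\sigma_z)}\le\frac{\Tr(\Delta^2)}{2w}.
\end{equation}
Since $\Tr(\Delta_j^2)=4b^2m^3$, the right side equals $\alpha^2/(rm)$ for $\Delta=\Delta_j$. By \eqref{fvdg}, $V_{z,j}\le\sqrt{2t\alpha^2/(rm)}$, and \eqref{gap} gives $t=\Omega(dm/\epsilon^2)$.

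For the confidence term, note that $\dist_D(c_z,c_{-z})=4\epsilon$. The learner therefore distinguishes $\sigma_z^{\otimes t}$ from $\sigma_{-z}^{\otimes t}$ with both error probabilities at most $\delta$, which forces $\Fid(\sigma_z,\sigma_{-z})^t\le2\sqrt\delta$. On the other hand, \eqref{fidbound} with $\Delta=2\sum_j\Delta_j$ gives
\[
\Fid(\sigma_z,\sigma_{-z})\ge1-4\alpha^2/m\ge\exp(-8\alpha^2/m).
\]
Hence $t\ge\frac m{16\alpha^2}\ln\frac1{4\delta}$. As $m\ge1/(50\theta^2)$, the two bounds prove (i).

\paragraph{Proof of (ii).}
Let $n=\lceil\log_2(m^3+1)\rceil\le6\log_2(1/\theta)$ and $r=\lfloor d/n\rfloor\ge d/(2n)$. Assign distinct nonzero vectors $\xi_e\in\mathbb F_2^n$ to the edges of each block. In block $j$, put $z_e=(-1)^{\xi_e\cdot x_j}$, where the $x_j\in\mathbb F_2^n$ are uniform and independent. The signs are unbiased and pairwise independent, and there are at most $2^d$ concepts.

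Fix $M\succeq0$ and write $M(v)=\Tr[M(\ket v\bra v\otimes I)]$. Positivity gives $(\Tr[M(Y_e\otimes Z)])^2\le4M(u)M(v)$ for $e=(u,v)$. Summing over the points and lines of block $j$ and using pairwise independence,
\[
\E_{z^j}(\Tr M\Delta_j)^2\le4b^2\sum_{\text{points }u}M(u)\sum_{\text{lines }v}M(v)\le b^2(\Tr M\Pi_j)^2 .
\]
By \eqref{background}, every POVM that does not depend on $z^j$ thus satisfies
\begin{equation}\label{chi}
\E_{z^j}\sum_o\frac{(\Tr M_o\Delta_j)^2}{\Tr(M_o\sigma_z)}\le\frac{b^2}w\Tr(\Pi_j)=\frac{2\alpha^2}{rm^2}.
\end{equation}
Let $P_{z,j}$ and $P_z$ be the distributions of the whole sequence of outcomes on the inputs $\sigma_{z,j}^{\otimes t}$ and $\sigma_z^{\otimes t}$. Expand $\mathrm{KL}(P_{z,j}\|P_z)$ by the chain rule, and bound each term by the $\chi^2$-divergence. The histories in this expansion are drawn from $P_{z,j}$, which does not depend on $z^j$. So \eqref{chi} applies at every step, and
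\[
\E_z\,\mathrm{KL}(P_{z,j}\|P_z)\le\frac{2t\alpha^2}{rm^2}.
\]
The inequalities of Pinsker and Jensen give $\E_zV_{z,j}\le\sqrt{t\alpha^2/(rm^2)}$. Now \eqref{gap} yields $t=\Omega(rm^2/\epsilon^2)$, which proves (ii).\qed

\section{Proof of Theorem \ref{upper}}\label{appupper}

Until the last paragraph of this appendix, $\X$ is finite and we work in its span. Put $\tau=\theta^2/4$ and $\kappa=\tau^2/36$.

The first lemma chooses weights for the pretty good measurement \cite{hausladen}. It uses the little Grothendieck theorem in the following form \cite[Section 5]{pisier}: if $A$ is a real positive semidefinite matrix and $s^TAs\le1$ for every sign vector $s$, then $A\preceq\frac\pi2\diag(p)$ for some probability vector $p$.

\begin{lemma}\label{pgm}
Let $\Z=\{\psi_z\}$ be a finite domain with $\theta(\Z)\ge\theta$, and let $Q$ be a distribution on it. There is a POVM $\{M_z\}$ whose transition matrix $T(z,z')=\Tr(\psi_zM_{z'})$ satisfies $T(z,z)\ge\tau$ for all $z$ and, for every distribution $P$,
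\[
\sum_z\sqrt{(PT)(z)\,(QT)(z)}\le1-\kappa\,d_{TV}(P,Q)^2 .
\]
\end{lemma}

\begin{proof}
For a strictly positive distribution $q$, define $K_q(z,z')=\Tr(\psi_z\rho_q^{-1/2}\psi_{z'}\rho_q^{-1/2})$. Since $\|\rho_q^{1/4}\|_4=1$, H\"older's inequality gives
\[
a^TK_qa=\|\rho_q^{-1/4}\rho_a\rho_q^{-1/4}\|_2^2\ge\|\rho_a\|_1^2\ge\theta^2\|a\|_1^2 .
\]
Thus $K_q$ is positive definite, and $s^TK_q^{-1}s=\sup_{a\ne0}(s^Ta)^2/(a^TK_qa)\le\theta^{-2}$ for all sign vectors $s$.

Let $U$ be the uniform distribution and set $q(p)=(2Q+2p+U)/5$. Map each probability vector $p$ to the set of probability vectors $p'$ with $K_{q(p)}^{-1}\preceq\frac\pi{2\theta^2}\diag(p')$. These sets are convex, and they are nonempty by the little Grothendieck theorem. The map has a closed graph, because $K_{q(p)}^{-1}$ is continuous in $p$. By Kakutani's theorem it has a fixed point $p$. For $q=q(p)$ we have $Q\le3q$ and $p\le5q/2$. Since $5\pi/4<4$, it follows that
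\begin{equation}\label{spectral}
K_q\succeq\tau\,\diag(q)^{-1}.
\end{equation}

Take $M_z=q(z)\rho_q^{-1/2}\psi_z\rho_q^{-1/2}$. Then $T=K_q\,\diag(q)$ is a stochastic matrix that is self-adjoint for the inner product $\langle f,g\rangle=\E_q[fg]$. By \eqref{spectral}, $T(z,z)\ge\tau$ and $\langle g,Tg\rangle\ge\tau\E_q[g^2]$ for all $g$.

Let $f=(P-Q)/q$, so that $f\ge-3$. We have $(PT-QT)/q=Tf$ and $(PT+QT)/q=Tf+2T(Q/q)\le|Tf|+6$. Consequently,
\[
1-\sum_z\sqrt{(PT)(QT)}\ \ge\ \frac14\sum_z\frac{(PT-QT)^2}{PT+QT}\ \ge\ \frac H4,\qquad H:=\E_q\frac{(Tf)^2}{|Tf|+6}.
\]
Let $g=\min\{f,3/\tau\}$. At every point where $f>g$, we have $Tg\ge\tau\cdot3/\tau-3=0$. Therefore
\[
J:=\E_q|g\,Tf|\ \ge\ \langle g,Tg\rangle+\langle Tg,f-g\rangle\ \ge\ \tau\,\E_q[g^2].
\]
By the Cauchy--Schwarz inequality and $|g|\le3/\tau$,
\[
J^2\le H\,\E_q\big[g^2(|Tf|+6)\big]\le H\cdot\frac{9J}\tau .
\]
Hence $H\ge\tau J/9\ge\tau^2\E_q[g^2]/9$. Finally, $g$ has the same negative part as $f$, so $\E_q|g|\ge d_{TV}(P,Q)$.
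\end{proof}

The diagonal bound already reduces the class to a short list.

\begin{lemma}\label{list}
Let $\epsilon,\delta\le1/2$ and $B=d\ln\frac2{\theta\epsilon}+\ln\frac1\delta$. Separate measurements of $O(B/(\theta^2\epsilon))$ examples produce a list $\LL\subseteq\CC$ with $\ln|\LL|=O(B)$ that, with probability at least $1-\delta$, contains a concept of error at most $\epsilon$.
\end{lemma}

\begin{proof}
Ignore the labels, and apply Lemma \ref{pgm} to $\X$ with any fixed $Q$. Measuring $n$ examples gives independent points of $\X$ with distribution $DT\ge\tau D$. Let $\LL$ contain one concept for each labeling of these points that $\CC$ realizes. One member $h$ of $\LL$ agrees with the target $c$ on all of them.

By the classical bound for consistent hypotheses \cite{blumer}, a sample of size $n=O((d\ln(1/\eta)+\ln(1/\delta))/\eta)$ ensures that $\dist_{DT}(h,c)\le\eta$ with probability at least $1-\delta$. With $\eta=\tau\epsilon$, this gives $\dist_D(h,c)\le\epsilon$. Sauer's lemma gives $\ln|\LL|\le d\ln(en/d)=O(B)$.
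\end{proof}

It remains to select from $\LL$, using fresh examples. Let $\Z$ be the domain of labeled states $\psi_z=\psi\otimes\ket y\bra y$, where $z=(\psi,y)$. The two labels occupy orthogonal subspaces, so $\theta(\Z)=\theta(\X)$. Let $\ell(z,h)$ equal $1$ if $h(\psi)\ne y$ and $0$ otherwise, and extend $\ell$ linearly to distributions in each argument.

\paragraph{Separate measurements.}
We combine Lemma \ref{pgm} with the method of exploration by optimization \cite{lattimore,foster}. Fix $\lambda>0$ and a strictly positive distribution $\pi$ on $\LL$. A \emph{move} consists of a distribution $p$ on $\LL$, a finite POVM $\{M_o\}$, and a strictly positive distribution $\pi^o$ on $\LL$ for each outcome. Its value is the vector
\[
v(z,h)=\sum_o\Tr(M_o\psi_z)\sqrt{\frac{\pi(h)}{\pi^o(h)}}+\lambda\big(\ell(z,p)-\ell(z,h)\big).
\]
We claim that some move satisfies
\begin{equation}\label{move}
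v(z,h)<1+2\lambda^2/\kappa\qquad\text{for all }z,h.
\end{equation}
First consider a strictly positive distribution $\nu$ on pairs $(z,h)$, and write it as $\nu(z,h)=p(h)P_h(z)$. Use this $p$, the POVM of Lemma \ref{pgm} for $Q=\sum_h\pi(h)P_h$, and $\pi^o(h)=\pi(h)(P_hT)(o)/(QT)(o)$. Put $x_h=d_{TV}(P_h,Q)$. Since $\sum_hp(h)(\ell(Q,p)-\ell(Q,h))=0$, we get
\begin{equation}\label{average}
\E_\nu v\le\sum_hp(h)\big(1-\kappa x_h^2+2\lambda x_h\big)\le1+\lambda^2/\kappa .
\end{equation}
The values of moves form a convex set: one can average the distributions $p$, choose between the POVMs at random, and record the choice in the outcome. If \eqref{move} failed for every move, a separating hyperplane would give a distribution $\nu$ with $\E_\nu v\ge1+2\lambda^2/\kappa$ for all moves. All entries of $v$ are at least $-\lambda$, so mixing $\nu$ with a little of the uniform distribution would contradict \eqref{average}. This proves the claim.

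Start from the uniform distribution $\pi_1$ on $\LL$. In round $i$, take a move for $\pi_i$ that satisfies \eqref{move}, and call its first component $p_i$. Measure one example, and set $\pi_{i+1}=\pi^o$ according to the outcome. Let $P$ be the true distribution on $\Z$, let $h^*$ be a best member of $\LL$, and put $R_i=\ell(P,p_i)-\ell(P,h^*)$. The number $R_i$ is determined by the earlier outcomes, and \eqref{move} gives
\[
\E\left[\sqrt{\pi_i(h^*)/\pi_{i+1}(h^*)}\ \middle|\ \text{earlier outcomes}\right]\le\exp\big(2\lambda^2/\kappa-\lambda R_i\big).
\]
We multiply over $n$ rounds and use $\pi_{n+1}(h^*)\le1$ to obtain
\[
\E\exp\Big(\lambda\sum_{i\le n}R_i-2n\lambda^2/\kappa\Big)\le\sqrt{|\LL|}.
\]
Take $\lambda=\kappa\epsilon/16$ and $n\ge128\ln(2|\LL|/\delta)/(\kappa\epsilon^2)$. By Markov's inequality, $\frac1n\sum_iR_i\le\epsilon/4$ with probability at least $1-\delta/2$.

Build $\LL$ by Lemma \ref{list} with parameters $(\epsilon/4,\delta/2)$. With probability at least $1-\delta$, the distribution $\bar p=\frac1n\sum_ip_i$ then satisfies $\ell(P,\bar p)\le\epsilon/2$. The majority vote with weights $\bar p$ has error at most $2\ell(P,\bar p)\le\epsilon$. This proves \eqref{separate}.

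\paragraph{Joint measurements.}
The selection step is the information-theoretic argument of \cite[Appendix A]{copw}; see also \cite{jhl}. We give it in full. It rests on the theorem of Fawzi and Renner \cite{fawzi}: for every finite-dimensional state $\omega_{ABC}$, there is a channel $\mathcal R:B\to BC$ with
\[
\Fid(\omega_{ABC},\mathcal R(\omega_{AB}))^2\ge\exp(-I(A:C|B)),
\]
where information is measured in nats.

For each $h\in\LL$, the functional $\rho_a\mapsto\sum_za(z)\ell(z,h)$ has norm at most $1/\theta$ with respect to the trace norm. By the Hahn--Banach theorem, there is a Hermitian $A_h$ with $\|A_h\|\le1/\theta$ and $\Tr(A_h\sigma_D^c)=\dist_D(h,c)$ for all $D$ and $c$.

Fix a finitely supported prior on $(D,c)$. Let a classical register $C$ hold a best member $h^*$ of $\LL$, and let the registers $S_1,\dots,S_n$ hold the examples. By the chain rule, $I(S_i:C|S_1\cdots S_{i-1})\le\ln|\LL|/n$ for some $i$. Apply the corresponding channel $\mathcal R$ to the first $i-1$ examples, and measure the new register $C$ to obtain $\hat h\in\LL$.

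The observable $\sum_hA_h\otimes\ket h\bra h$ on $S_iC$ has mean $\E\,\dist_D(h^*,c)$ in the original state. Its mean in the recovered state is $\E\,\dist_D(\hat h,c)$, because the examples are in a product state given $(D,c)$. By \eqref{fvdg}, the two states are at trace distance at most $\sqrt{\ln|\LL|/n}$. Hence
\[
\E\big[\dist_D(\hat h,c)-\dist_D(h^*,c)\big]\le\frac2\theta\sqrt{\frac{\ln|\LL|}n}.
\]
The left side is bilinear in the prior and the POVM, and the POVMs with outcomes in $\LL$ form a compact convex set. By the minimax theorem, one POVM achieves this bound for every $(D,c)$.

Build $\LL$ with parameters $(\epsilon/8,1/20)$, and choose $n=O(d\ln\frac2{\theta\epsilon}/(\theta\epsilon)^2)$ so that the last bound is at most $\epsilon/160$. By Markov's inequality, $\hat h$ has error at most $\epsilon/4$ with probability at least $9/10$. Repeat the whole procedure $O(\ln(1/\delta))$ times, so that with probability at least $1-\delta$ at least three quarters of the runs succeed, and output the majority vote. Wherever the vote errs, at least a quarter of all runs are successful runs that err there. Its error is therefore at most $\epsilon$. This proves \eqref{joint} for finite domains.

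\paragraph{Infinite domains.}
Since $\X$ is countable, it is an increasing union of finite sets $\X_n$, and $\theta(\X_n)\ge\theta$. For the restrictions of $\CC$ to these sets, take $(\epsilon/2,\delta)$-learners that all use the same number $t$ of examples. Extend each of them arbitrarily to a POVM on $t$ examples with outcomes in the compact space $\{0,1\}^\X$. Such a POVM is the same thing as a positive unital map $M_n$ from the continuous functions on this space to the bounded operators. These maps have a cluster point $M$ in the pointwise weak$^*$ topology, and $M$ is again a POVM.

Fix $D$ and $c$. The error $\dist_D(h,c)$ is continuous in $h$. So there is a continuous function $\varphi$, with values in $[0,1]$, that vanishes when the error is at most $2\epsilon/3$ and equals $1$ when it is at least $\epsilon$. Since $D(\cdot\,|\X_n)\to D$ in total variation,
\[
\limsup_n\Tr\big[M_n(\varphi)(\sigma_D^c)^{\otimes t}\big]\le\delta .
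\]
The same bound holds for $M$, which is therefore an $(\epsilon,\delta)$-learner.\qed

\section{Proof of Theorem \ref{copies}}\label{appcopies}

\paragraph{Proof of (i).}
Let $G$ be the Gram matrix of $\X^{(k)}$. The hypothesis gives $(G^2)_{ii}\le1+N\mu^{2k}\le3/2$. The pretty good measurement with uniform weights has transition matrix $T(i,j)=|(\sqrt G)_{ij}|^2$. We bound its diagonal as in \cite{montanaro}. H\"older's inequality for the spectral measure of $G$ gives $1=G_{ii}^3\le(\sqrt G)_{ii}^2\,(G^2)_{ii}$, so $T(i,i)\ge2/3$. Therefore
\[
\|\rho_a\|_1\ge\|aT\|_1\ge\sum_i|a_i|\,(2T(i,i)-1)\ge\tfrac13\|a\|_1 .
\]
The bound on the number of examples follows from \eqref{separate}.

For the other two parts, let $p>2k$ be a large prime, let $\chi(x)=\exp(2\pi ix/p)$, and let $\mathcal P$ be the set of the $p^k$ polynomials $a_1x+\dots+a_kx^k$ over $\mathbb F_p$. We use two facts. The first is Weil's bound \cite[Theorem 5.38]{lidl}: if $1\le\deg g<p$, then $|\sum_x\chi(g(x))|\le(\deg g-1)\sqrt p$. The second is that
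\begin{equation}\label{newton}
\sum_{f\in\mathcal P}\chi\Big(\sum_{i=1}^k\big(f(x_i)-f(y_i)\big)\Big)=0
\end{equation}
unless $\{x_i\}$ and $\{y_i\}$ are equal as multisets. Indeed, the sum vanishes unless the first $k$ power sums agree, and these determine the multiset by Newton's identities.

\paragraph{Proof of (ii).}
Take the $2p^k$ polynomial phase states
\[
\ket{\psi_{b,f}}=p^{-1/2}\sum_{x\in\mathbb F_p}\chi\big(bx^{k+1}+f(x)\big)\ket x,\qquad b\in\{0,1\},\ f\in\mathcal P .
\]
Weil's bound gives $\mu\le k/\sqrt p$, so $k_*(\X)\le2k+o(1)$ as $p\to\infty$. In particular, $k\ge\gamma k_*(\X)$ for large $p$. By \eqref{newton}, the only nonzero entries of $\sum_f\psi_{b,f}^{\otimes k}$ are indexed by pairs of equal multisets, and there the phase involving $b$ cancels. So this operator does not depend on $b$. Under the uniform distribution, the concept $c(\psi_{b,f})=b$ and its complement produce the same example. By \eqref{pair}, the class $\{c,1-c\}$ is not learnable.

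\paragraph{Proof of (iii).}
We split the field into two parts, as Alon splits a code in his construction of pseudorandom triangle-free graphs \cite{alon}. Let $R$ be the set of nonzero squares in $\mathbb F_p$, and $R'$ the set of non-squares. For $f\in\mathcal P$, let
\[
\ket{\phi_f}=\frac2{p-1}\sum_{x\in R,\ y\in R'}\chi\big(f(x)-f(y)\big)\ket{x,y}.
\]
For $0\ne g\in\mathcal P$ and $\nu\ne0$, we have $1+2\sum_{x\in\nu R}\chi(g(x))=\sum_u\chi(g(\nu u^2))$. By Weil's bound, the sums of $\chi(g(x))$ over $R$ and over $R'$ thus have modulus at most $k\sqrt p$. Distinct states $\phi_f$ therefore have overlap at most $4k^2p/(p-1)^2\le9k^2/p$. Since $R$ and $R'$ are disjoint, \eqref{newton} gives
\begin{equation}\label{dependence}
\ket{\phi_0}^{\otimes k}=-\sum_{f\ne0}\ket{\phi_f}^{\otimes k}.
\end{equation}

Let $V$ be an isometry that fixes $\ket{\phi_0}$ and sends its orthogonal complement into a new orthogonal space, and put $\ket{\phi'_f}=V\ket{\phi_f}$. These states also satisfy \eqref{dependence}, and $\langle\phi_f|\phi'_g\rangle=\langle\phi_f|\phi_0\rangle\langle\phi_0|\phi_g\rangle$. Let $\X$ consist of $\phi_0$ and all $\phi_f,\phi'_f$ with $f\ne0$. Then $N<2p^k$ and $\mu\le9k^2/p$, so $k_*(\X)\le k+o(1)$. Again $k\ge\gamma k_*(\X)$ for large $p$.

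For $y\in\{0,1\}$, let $c_y$ assign the label $y$ to $\phi_0$, the label $0$ to every other $\phi_f$, and the label $1$ to every other $\phi'_f$. Let $D$ put mass $2\epsilon$ on $\phi_0$ and spread the rest uniformly. A learner must then determine $y$.

Write $M=p^k-1$, $\Phi=\phi_0^{\otimes k}$ and $w=1/(4M^2)$. By \eqref{dependence} and the Cauchy--Schwarz inequality, $\Phi\preceq M\sum_{f\ne0}\phi_f^{\otimes k}$, and the same holds for the states $\phi'_f$. Each of these states has mass at least $1/(4M)$. Hence the $k$-copy example for $c_y$ equals
\[
w\,\Phi\otimes I+2\epsilon\,\Phi\otimes\ket y\bra y+E,
\]
where $E\succeq0$ does not depend on $y$. The two examples can thus be prepared by a common channel from the distributions $(w+2\epsilon,w,\Tr E)$ and $(w,w+2\epsilon,\Tr E)$. Their fidelity is at least
\[
1-\big(\sqrt{w+2\epsilon}-\sqrt w\big)^2\ge1-\epsilon^2/w .
\]
By \eqref{fvdg}, every learner needs $t\ge(1-2\delta)^2w/(2\epsilon^2)$ examples.\qed

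\end{document}
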